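\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Bilateral solutions for generic convex Hamiltonians]{Lipschitz bilateral solutions of Hamilton-Jacobi equations with a generic convex Hamiltonian $H(p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
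For a Baire generic convex Hamiltonian $H=H(p)$ on $\R^n$, $n\geq2$, we determine all Lipschitz functions on $[0,T]\times\R^n$ that are viscosity solutions both forward and backward in time. They start precisely from those reconstructible initial functions that are convex, concave or plane waves. This rigidity is compatible with any modulus of continuity of $\nabla H$ weaker than the Lipschitz one. The counterpart for the Mayer problem concerns a generic convex body $G\subset\R^n$, $n\geq3$: if a compact set satisfies the uniform interior and exterior $G$-ball conditions, then every component of its boundary is a convex hypersurface.

\medskip\noindent\textbf{Keywords.} Hamilton-Jacobi equations, forward and backward viscosity solutions, Baire category, Mayer problem, Wulff shape condition.

\medskip\noindent\textbf{Mathematics Subject Classification.} 35F21, 49L25, 49N45, 52A20, 54E52.
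\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $H:\R^n\to\R$ be a convex function and consider the Hamilton-Jacobi equation
\begin{equation}\label{HJ}
\partial_tu+H(\nabla_{\!x}u)=0\quad\text{in}\quad(0,T)\times\R^n.
\end{equation}
A Lipschitz initial function $g_0$ determines two solutions. The forward solution $u$ is the viscosity solution of \eqref{HJ} with $u(0,\cdot)=g_0$. The backward solution $w$ starts from $g_T:=u(T,\cdot)$ at time $T$; that is, $(t,x)\mapsto w(T-t,x)$ is the viscosity solution with the Hamiltonian $-H$ and the initial function $g_T$. One always has $w\leq u$.

\begin{Def}
The function $g_0$ is \emph{reconstructible in time $T$} if $w(0,\cdot)=g_0$. The solution $u$ is \emph{bilateral} if $u=w$ on $[0,T]\times\R^n$.
\end{Def}

Misztela and Plaskacz \cite{MP} proved, for convex Hamiltonians $H(x,p)$ satisfying Lipschitz conditions, that the reconstructible functions are exactly the values at $t=0$ of backward solutions. So there are always many of them. They asked whether $u=w$ for a reconstructible $g_0$. They obtained this equality for Mayer problems on the line, and for convex $g_0$ when $H$ is concave in $x$.

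In this paper we answer their question for every Lipschitz initial function when $H=H(p)$ is generic. To see what is at stake, recall that smooth Hamiltonians have bilateral solutions of any shape.

\begin{Ex}\label{smooth}
Let $\nabla H$ be locally Lipschitz and let $\nabla g_0$ be bounded and Lipschitz. For small $t$ the map $x\mapsto x+t\nabla H(\nabla g_0(x))$ is a bi-Lipschitz homeomorphism. The method of characteristics then gives a $C^1$ solution, and $C^1$ solutions are bilateral. In particular, every $g_0\in C_c^\infty(\R^n)$ generates a bilateral solution for some $T>0$.
\end{Ex}

For a nonsmooth $H$ one could hope to recover this abundance by adapting the initial function to $H$, as in the regularization of Lasry-Lions \cite{LL} and its version for Tonelli Hamiltonians due to Bernard \cite{Be}. We show that this is impossible. For most convex Hamiltonians, bilateral solutions come only from the two mechanisms found in \cite{MP}: convexity, in either direction of time, and dimension one.

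\begin{Def}
A function $g:\R^n\to\R$ is a \emph{plane wave} if $g(x)=\gamma(\langle a,x\rangle)+\langle b,x\rangle$ for some $\gamma:\R\to\R$ and $a,b\in\R^n$, $|a|=1$. We call $g$ \emph{elementary} if it is convex, concave or a plane wave.
\end{Def}

Let $\mathcal H$ be the set of convex functions $H:\R^n\to\R$ with the topology of locally uniform convergence. For $M>0$ let $\mathcal H_M$ consist of its $M$-Lipschitz elements; these are the Hamiltonians of \cite{MP} that do not depend on $x$. Both spaces are completely metrizable. Throughout the paper $\omega:[0,\infty)\to[0,\infty)$ is an arbitrary function such that
\begin{equation}\label{om}
\omega\text{ is continuous, concave and nondecreasing},\quad\omega(0)=0,\quad\lim_{r\to0+}\frac{\omega(r)}{r}=\infty.
\end{equation}
Our main result is the following.

\begin{Th}\label{main}
Let $n\geq2$. There is a $G_\delta$ set $\mathcal R\subset\mathcal H$, dense in $\mathcal H$ and such that $\mathcal R\cap\mathcal H_M$ is dense in $\mathcal H_M$ for every $M>0$, with the following properties.
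\begin{enumerate}
\item[\textbf{(a)}] Let $H\in\mathcal R$ and let $g_0$ be Lipschitz and reconstructible in time $T>0$. Then the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $u=w$ on $[0,T]\times\R^n$;
\item[(ii)] $u(t,\cdot)=w(t,\cdot)$ for some $t\in(0,T)$;
\item[(iii)] $g_0$ is elementary.
\end{enumerate}
\item[\textbf{(b)}] For every $\omega$ satisfying \eqref{om} there is $\Phi\in\mathcal H_1\cap C^1(\R^n)$ with
$$|\nabla\Phi(p)-\nabla\Phi(q)|\leq\omega(|p-q|)\quad\text{for all }p,q\in\R^n,$$
such that $H_0+\delta\Phi\in\mathcal R$ for all $H_0\in\mathcal H$ and all $\delta>0$.
\end{enumerate}
\end{Th}

The implication (iii)$\Rightarrow$(i) holds for every convex $H$ and is easy. The substance of the theorem is (ii)$\Rightarrow$(iii).

\begin{Ex}
Let $H\in\mathcal R$ and $H(0)=0$. Take a nonzero, nonnegative, compactly supported Lipschitz function at time $T$, and let $g_0$ be the value of its backward solution at time $0$. Then $g_0$ is reconstructible, compactly supported and nonzero, so it is not elementary. Hence $u(t,\cdot)=w(t,\cdot)$ for $t=0$ and $t=T$, and for no other $t$.
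\end{Ex}

\begin{Rem}
For $H\in\mathcal R$, every Lipschitz solution of \eqref{HJ} of class $C^1$ starts from an elementary function. Thus no nonzero compactly supported function generates such a solution, however small $T$ is. By (b), this happens for $H(p)=|p|^2/2+\delta\Phi(p)$. This Hamiltonian is uniformly convex and, for a suitable $\omega$, belongs to $C^{1,\alpha}_{\rm loc}$ for all $\alpha<1$. So the Lipschitz condition on $\nabla H$ in Example \ref{smooth} cannot be replaced by any weaker modulus, even if we may choose the initial function.
\end{Rem}

The Mayer problem with dynamics $\dot x\in G$ corresponds to $H(p)=\max_{v\in G}\langle v,p\rangle$. Such Hamiltonians form a meagre subset of $\mathcal H$ and need a separate statement. By a convex body we mean a compact convex set with nonempty interior.

\begin{Def}\label{regset}
Let $G\subset\R^n$ be compact and convex. A compact set $E\subset\R^n$ is \emph{$G$-regular} if every point of $\partial E$ belongs to a translate of $G$ contained in $E$, and also to a translate of $-G$ disjoint from the interior of $E$.
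\end{Def}

\begin{Th}\label{mayer}
Let $n\geq3$. The convex bodies $G\subset\R^n$ with the following two properties form a residual set in the Hausdorff metric, both among all convex bodies and among those symmetric about the origin.
\begin{enumerate}
\item[\textbf{(a)}] If a compact set $E$ is $rG$-regular for some $r>0$, then every connected component of $\partial E$ is the boundary of a convex body.
\item[\textbf{(b)}] If $u$ is a continuous bilateral solution of \eqref{HJ} with $H(p)=\max_{v\in G}\langle v,p\rangle$, then the same conclusion holds for every compact set $E=\{u(t,\cdot)\leq c\}$ with $0<t<T$.
\end{enumerate}
\end{Th}

The condition in Definition \ref{regset} is used in the theory of anisotropic curvature flows, where $G$ is the Wulff shape; see \cite{BCCN}. Chambolle and Novaga \cite[Lemma 1]{CN} showed that in the plane a version of it survives smooth approximation of $G$ with no loss in $r$. Giga and Po\v{z}\'ar \cite{GP} approximated arbitrary compact sets, for every anisotropy and in every dimension, by sets that carry a Cahn-Hoffman vector field with square integrable divergence. By Theorem \ref{mayer}, there is no such approximation by $rG$-regular sets for a generic norm in $\R^3$. Indeed, no $rG$-regular set contains a round solid torus and misses its axis.

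The link between time reversibility and $C^1$ regularity was studied by Barron, Cannarsa, Jensen and Sinestrari \cite{BCJS}. Reachable terminal functions, and the initial functions leading to them, were described for smooth Hamiltonians by Colombo-Perrollaz \cite{CP}, Esteve-Zuazua \cite{EZ} and Cannarsa-Cheng-Hong \cite{CCH}. It is classical that most convex bodies have a $C^1$ boundary with very irregular curvature \cite{Kl,Za}. To our knowledge, the resulting restriction on the shape of bilateral solutions and of regular sets is new.

Section \ref{prel} collects the tools. Section \ref{plane} contains the main step, a construction of smooth planar Hamiltonians that exclude a prescribed saddle. It uses a bounded energy which gains a fixed amount from each fine oscillation. That device is familiar from differential inclusions (see \cite{Ki}), but here it is the equation that oscillates, and the conclusion is nonexistence. In Sections \ref{proof} and \ref{s-mayer} we pass from the absence of saddles to convexity. The two geometric statements used there are $C^{1,1}$ forms of classical theorems, and we include their proofs.

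\section{Preliminaries on the forward and backward operators}\label{prel}

\noindent Let $\Lip$ be the space of Lipschitz functions on $\R^n$, and let $H^*$ be the Legendre-Fenchel transform of $H\in\mathcal H$. For $g\in\Lip$ we set
$$F^Hg(x)=\min_{z}\{g(x-z)+H^*(z)\},\qquad B^Hg(x)=\max_{z}\{g(x+z)-H^*(z)\}.$$
The extrema are attained because $H^*$ is lower semicontinuous and superlinear. Both operators are monotone and do not increase Lipschitz constants. The Hopf-Lax formula, together with uniqueness and stability of viscosity solutions, gives the following; see \cite{BCD,BE}.

\begin{Th}\label{HL}
Let $H\in\mathcal H$.
\begin{enumerate}
\item[\textbf{(a)}] The unique Lipschitz forward solution starting from $g_0\in\Lip$ is $u(t,\cdot)=F^{tH}g_0$. The unique Lipschitz backward solution starting from $g_T\in\Lip$ is $w(t,\cdot)=B^{(T-t)H}g_T$.
\item[\textbf{(b)}] If $H_j\to H$ in $\mathcal H$ and $g_j\to g$ locally uniformly with bounded Lipschitz constants, then $F^{H_j}g_j\to F^Hg$ and $B^{H_j}g_j\to B^Hg$ locally uniformly.
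\end{enumerate}
\end{Th}

\begin{Def}
A function $g$ is \emph{$H$-regular} if $g\in F^H(\Lip)\cap B^H(\Lip)$.
\end{Def}

Directly from the definitions, $B^HF^Hg\leq g\leq F^HB^Hg$. By monotonicity, $F^HB^HF^H=F^H$ and $B^HF^HB^H=B^H$; this is \cite[Theorem 3.1]{MP}. Hence $g\in\Lip$ is $H$-regular if and only if
\begin{equation}\label{fix}
F^HB^Hg=g=B^HF^Hg.
\end{equation}

\begin{Lem}\label{summand}
If $H,K\in\mathcal H$, then $F^{H+K}=F^KF^H$ and $B^{H+K}=B^KB^H$. In particular, every $(H+K)$-regular function is $K$-regular.
\end{Lem}

\begin{proof}
Since $H$ and $K$ are finite, $(H+K)^*$ is the infimal convolution of $H^*$ and $K^*$.
\end{proof}

\begin{Lem}\label{pinch}
Let $K\in C^\infty(\R^n)$ with $\nabla^2K>0$ everywhere, let $L=K^*$ and let $\tau>0$.
\begin{enumerate}
\item[\textbf{(a)}] If $f$ is $\tau K$-regular, then $\nabla f$ exists and is Lipschitz. For every $x$ and all small $h$, with $v=\nabla K(\nabla f(x))$,
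\begin{equation}\label{touch}
-\tau\big[L(v-h/\tau)-L(v)\big]\leq f(x+h)-f(x)\leq\tau\big[L(v+h/\tau)-L(v)\big].
\end{equation}
\item[\textbf{(b)}] If $f\in C^{1,1}_{\rm loc}$ satisfies \eqref{touch} on an open set, then almost everywhere in this set the eigenvalues of $\nabla^2K(\nabla f)\nabla^2f$ lie in $[-1/\tau,1/\tau]$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Write $f=F^{\tau K}g$ and let $z=\tau v$ be a minimizer at $x$. Then the right inequality in \eqref{touch} holds for all $h$. If $f$ is $M$-Lipschitz, it gives $L(v+\cdot)-L(v)\geq-M|\cdot|$. So $L$ has a subgradient of length at most $M$ at $v$, that is, $v\in\nabla K(\{|p|\leq M\})$. This is a compact subset of the open set $\nabla K(\R^n)$, on which $L$ is smooth. In the same way the left inequality holds with some $v'$ from the same compact set.

Thus $f$ is touched at every point, from above and from below, by functions whose second derivatives are uniformly bounded on balls of a fixed radius. Hence $\nabla f$ exists and is Lipschitz. Moreover $\nabla L(v)=\nabla f(x)=\nabla L(v')$, so $v=v'=\nabla K(\nabla f(x))$.

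(b) Where $\nabla f$ is differentiable, \eqref{touch} gives $\pm\tau\nabla^2f\leq\nabla^2L(v)=\nabla^2K(\nabla f)^{-1}$.
\end{proof}

We also need three classical facts about Lipschitz maps; see \cite{Re}. The symbol $\wto$ denotes weak$^*$ convergence in $L^\infty$.

\begin{Th}\label{jac}
Let $D\subset\R^2$ be an open disc and let $\Psi,\Psi_j:\overline D\to\R^2$ be Lipschitz.
\begin{enumerate}
\item[\textbf{(a)}] If $\Psi_j\to\Psi$ uniformly with bounded Lipschitz constants, then $\nabla\Psi_j\wto\nabla\Psi$ and $\det\nabla\Psi_j\wto\det\nabla\Psi$.
\item[\textbf{(b)}] For almost every $p\notin\Psi(\partial D)$ we have $\deg(\Psi,D,p)=\sum_{\Psi(x)=p}\operatorname{sgn}\det\nabla\Psi(x)$.
\item[\textbf{(c)}] If $\det\nabla\Psi\geq c>0$ almost everywhere, then $\Psi$ is an open map on $D$.
\end{enumerate}
\end{Th}

\section{Saddles in the plane}\label{plane}

\noindent In this section $K_0(p)=\sqrt{1+|p|^2}$ for $p\in\R^2$, and
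$$\|\phi\|_\omega=\sup|\phi|+\sup_{p\neq q}\frac{|\nabla\phi(p)-\nabla\phi(q)|}{\omega(|p-q|)}.$$
Let $D,V\subset\R^2$ be open discs. We call $f\in C^{1,1}(\overline D)$ a \emph{$(D,V)$-saddle} if $\nabla f(\partial D)\cap V=\emptyset$ and $\deg(\nabla f,D,p)=-1$ for $p\in V$. We set
$$\mathcal X(V)=\{\,K=K_0+\phi\;\mid\;\phi\in C_c^\infty(V),\ \|\phi\|_\omega<1,\ \nabla^2K>0\text{ on }\R^2\,\}.$$
Every $K\in\mathcal X(V)$ is convex and equals $K_0$ outside $V$, so it is $1$-Lipschitz. By $J$ we denote the rotation of $\R^2$ by the angle $\pi/2$.

\begin{Th}\label{key}
For all $D$, $V$ and $\Lambda>0$ there is $K\in\mathcal X(V)$ such that no $(D,V)$-saddle $f$ satisfies
\begin{equation}\label{bound}
|\nabla f|\leq\Lambda\quad\text{and}\quad\operatorname{spec}\big(\nabla^2K(\nabla f)\nabla^2f\big)\subset[-\Lambda,\Lambda]\quad\text{a.e. in }D.
\end{equation}
\end{Th}

\begin{proof}
Let $\mathcal S(K)$ be the set of $(D,V)$-saddles satisfying \eqref{bound}. Suppose that $\mathcal S(K)\neq\emptyset$ for every $K\in\mathcal X(V)$. For $f\in\mathcal S(K)$ the matrix $\nabla^2K(\nabla f)\nabla^2f$ is the derivative of the velocity field $\nabla K(\nabla f)$. Its eigenvalues are real. Let $\sigma$ be its trace and $\rho$ its determinant, and define
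$$e(K)=\inf_{f\in\mathcal S(K)}\int_D(\sigma^2+\rho^2)\,dx.$$
Then $0\leq e(K)\leq(4\Lambda^2+\Lambda^4)|D|$. We shall find $c>0$, depending only on $D,V,\Lambda$, such that for every $K\in\mathcal X(V)$ there is $K'\in\mathcal X(V)$ with $e(K')\geq e(K)+c$. This contradicts the boundedness of $e$.

Fix $K\in\mathcal X(V)$. Since $K=K_0$ near $\partial V$, the positive numbers
$$m=\int_V\det\nabla^2K\,dp=\int_V\det\nabla^2K_0\,dp,\qquad\beta=\frac{m}{4|D|}$$
do not depend on $K$.

\medskip\noindent\emph{Step 1. The perturbation.} Let $\zeta_1=(1,0)$ and $\zeta_2=(1,1)/\sqrt2$. For every orthonormal pair $a,b$ we have $\sum_k\langle\zeta_k,a\rangle^2\langle\zeta_k,b\rangle^2=1/4$. Choose finitely many disjoint open squares $C\subset V$, with centres $p_C$, and functions $\chi_C\in C_c^\infty(C)$, $0\leq\chi_C\leq1$, such that
\begin{equation}\label{half}
\int_{V'}\det\nabla^2K\,dp\geq\frac m2,\qquad\text{where }V'=\bigcup_C\{\chi_C=1\}.
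\end{equation}
For $k=1,2$ put $\xi_{C,k}=\nabla^2K(p_C)^{1/2}\zeta_k$, and for $p\in C$ put $\eta_k(p)=\nabla^2K(p)^{-1/2}\xi_{C,k}$. We take the squares so small that, for all such $p$ and all orthonormal pairs $a,b$,
\begin{equation}\label{eta}
|\eta_k(p)|^2\leq\frac32,\qquad\sum_{k=1}^2\langle\eta_k(p),a\rangle^2\langle\eta_k(p),b\rangle^2\geq\frac18.
\end{equation}
Define
$$K^j=K+\phi_j,\qquad\phi_j(p)=\frac1{8j^2}\sum_C\sum_{k=1}^2\chi_C(p)\cos\big(j\langle\xi_{C,k},p\rangle\big).$$
Uniformly in $p$,
\begin{equation}\label{hess}
\nabla^2\phi_j(p)=-\frac18\sum_C\sum_{k=1}^2\chi_C(p)\cos\big(j\langle\xi_{C,k},p\rangle\big)\,\xi_{C,k}\otimes\xi_{C,k}+O(1/j).
\end{equation}
By \eqref{eta}, for large $j$ we have $\frac12\nabla^2K\leq\nabla^2K^j\leq\frac32\nabla^2K$. Moreover, $|\nabla\phi_j(p)-\nabla\phi_j(q)|$ is at most a constant times $\min\{|p-q|,1/j\}$. So \eqref{om} gives $\|\phi_j\|_\omega\to0$, and $K^j\in\mathcal X(V)$ for large $j$.

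\medskip\noindent\emph{Step 2. The limit saddle.} Choose $f_j\in\mathcal S(K^j)$ whose trace $\sigma_j$ and determinant $\rho_j$ satisfy $\int_D(\sigma_j^2+\rho_j^2)\leq e(K^j)+1/j$. By \eqref{bound} and $\nabla^2K^j\geq\frac12\nabla^2K$, the maps $\nabla f_j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\nabla f_j\to\nabla f$ uniformly on $\overline D$, and $f$ is again a $(D,V)$-saddle. The fields $\nabla K^j(\nabla f_j)$ are uniformly Lipschitz and converge uniformly to $\nabla K(\nabla f)$. By Theorem \ref{jac}(a),
$$\sigma_j\wto\sigma,\qquad\rho_j\wto\rho,$$
where $\sigma,\rho$ now belong to the pair $K,f$. For $|t|<1/\Lambda$ the inequality $1+t\sigma_j+t^2\rho_j\geq(1-|t|\Lambda)^2$ passes to the limit. Hence $\nabla^2K(\nabla f)\nabla^2f$ has no eigenvalue outside $[-\Lambda,\Lambda]$, and $f\in\mathcal S(K)$. Put $\Delta_j=|(\sigma_j,\rho_j)-(\sigma,\rho)|$. Expanding the square and using weak convergence, we get
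\begin{equation}\label{gain}
e(K^j)\geq e(K)+\int_D\Delta_j^2\,dx-o(1).
\end{equation}

Let $S=\{x\in D\mid\nabla f(x)\in V',\ \rho(x)\leq-\beta\}$. The area formula, Theorem \ref{jac}(b) and \eqref{half} give
$$\int_{\{\nabla f\in V'\}}\rho\,dx=-\int_{V'}\det\nabla^2K\,dp\leq-\frac m2.$$
Since $|\rho|\leq\Lambda^2$, we obtain $m/2\leq\Lambda^2|S|+\beta|D|$, that is,
\begin{equation}\label{S}
|S|\geq\frac{m}{4\Lambda^2}.
\end{equation}

\medskip\noindent\emph{Step 3. Weak limits on $S$.} To obtain constants independent of $K$, we normalize the matrices by $A(x)=\nabla^2K(\nabla f(x))^{1/2}$. Set
$$P=A\,\nabla^2f\,A,\qquad P_j=A\,\nabla^2f_j\,A,\qquad Q_j=A^{-1}\nabla^2K^j(\nabla f_j)A^{-1}.$$
The matrix $Q_jP_j$ has trace $\sigma_j$ and determinant $\rho_j$. The symmetric matrix $P$ has trace $\sigma$ and determinant $\rho$. On $S$ it has eigenvalues $\kappa^-<0<\kappa^+$, with measurable orthonormal eigenvectors $a^-,a^+$. By \eqref{hess}, uniformly on the part of $S$ where $\nabla f\in C$,
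\begin{equation}\label{Qj}
Q_j=I-\frac18\sum_{k=1}^2\cos\big(j\langle\xi_{C,k},\nabla f_j\rangle\big)\,\eta_k\otimes\eta_k+o(1),\qquad\eta_k=\eta_k(\nabla f).
\end{equation}
Thus, on $S$ and for large $j$,
\begin{equation}\label{norm}
\tfrac12I\leq Q_j\leq\tfrac32I,\qquad\|P_j\|\leq2\Lambda.
\end{equation}

For $\xi\neq0$ the maps $\big(j^{-1}\sin(j\langle\xi,\nabla f_j\rangle),\ \langle J\xi,\nabla f_j\rangle\big)$ are uniformly Lipschitz, and they converge uniformly to a map whose first component is zero. So their Jacobians tend weakly to zero:
\begin{equation}\label{osc}
\cos\big(j\langle\xi,\nabla f_j\rangle\big)\det\nabla^2f_j\wto0.
\end{equation}
Theorem \ref{jac}(a) also gives $P_j\wto P$ and $\det P_j\wto\rho$. By \eqref{Qj} and \eqref{osc}, $Q_j\det P_j\wto\rho I$ on $S$. Define
$$Y_j^\pm=\kappa^\pm\adj P_j-Q_j\det P_j,\qquad y_j=\langle Y_j^+a^+,a^+\rangle+\langle Y_j^-a^-,a^-\rangle.$$
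The adjugate is linear on $2\times2$ matrices, $(\adj P)a^\pm=\kappa^\mp a^\pm$, and $\rho=\kappa^+\kappa^-$. Therefore
\begin{equation}\label{y}
y_j\wto0\quad\text{on }S.
\end{equation}

Next, let $q_j=\langle Q_ja^+,a^-\rangle$. By \eqref{Qj}, up to $o(1)$ the function $q_j^2$ is the sum of
$$\theta=\frac1{128}\sum_{k=1}^2\langle\eta_k,a^+\rangle^2\langle\eta_k,a^-\rangle^2$$
and of terms $\cos(j\langle\xi,\nabla f_j\rangle)$ with bounded coefficients independent of $j$. The frequencies $\xi$ that occur are $2\xi_{C,1}$, $2\xi_{C,2}$ and $\xi_{C,1}\pm\xi_{C,2}$, and none of them is zero. From \eqref{osc} and \eqref{eta} we get
\begin{equation}\label{q}
-q_j^2\det P_j\wto-\theta\rho\geq2^{-10}\beta\quad\text{on }S.
\end{equation}

\medskip\noindent\emph{Step 4. A pointwise inequality.} Below, $c_1,\dots,c_4$ are positive constants depending only on $\Lambda$ and $\beta$. We claim that for large $j$
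\begin{equation}\label{point}
-q_j^2\det P_j\leq c_1y_j+c_2\Delta_j\quad\text{a.e. on }S.
\end{equation}
Consider first a point where $\Delta_j\leq\beta/2$. There $\rho_j\leq-\beta/2$, so $Q_jP_j$ has eigenvalues $\kappa_j^-<0<\kappa_j^+$, and $-\det P_j\geq\beta/5$ by \eqref{norm}. Let
$$Z^\pm=\kappa_j^\pm\adj P_j-Q_j\det P_j.$$
Choose a matrix $N$ with $Q_j=NN^{\mathsf T}$ and $N^{\mathsf T}P_jN=\diag(\kappa_j^-,\kappa_j^+)$. Then
$$Z^+=\frac{\kappa_j^+-\kappa_j^-}{\det Q_j}\,N\diag(\kappa_j^+,0)N^{\mathsf T},\qquad Z^-=\frac{\kappa_j^+-\kappa_j^-}{\det Q_j}\,N\diag(0,-\kappa_j^-)N^{\mathsf T}.$$
So $Z^\pm$ are positive semidefinite, and they are bounded by \eqref{norm}. Furthermore,
$$-Q_j\det P_j=\frac{\kappa_j^+Z^--\kappa_j^-Z^+}{\kappa_j^+-\kappa_j^-}$$
is a convex combination of $Z^-$ and $Z^+$. The Cauchy-Schwarz inequality for these two forms yields
$$(q_j\det P_j)^2\leq\max_\pm\,\langle Z^\pm a^+,a^-\rangle^2\leq c_3\big(\langle Z^+a^+,a^+\rangle+\langle Z^-a^-,a^-\rangle\big).$$
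The roots $\frac12(\sigma\pm\sqrt{\sigma^2-4\rho})$ are Lipschitz functions of $(\sigma,\rho)$ on the half-plane $\rho\leq-\beta/2$. Hence $\|Z^\pm-Y_j^\pm\|\leq c_4\Delta_j$. Dividing by $-\det P_j\geq\beta/5$, we obtain \eqref{point} at the point considered. At points where $\Delta_j>\beta/2$, the inequality \eqref{point} holds after enlarging $c_2$, because $q_j$, $\det P_j$ and $y_j$ are bounded in terms of $\Lambda$.

\medskip
We now integrate \eqref{point} over $S$. By \eqref{y} and \eqref{q}, $c_2\liminf\int_S\Delta_j\geq2^{-10}\beta|S|$. The Cauchy-Schwarz inequality and \eqref{S} give
$$\liminf_{j\to\infty}\int_D\Delta_j^2\,dx\geq\Big(\frac{\beta}{2^{10}c_2}\Big)^2\frac{m}{4\Lambda^2}=:2c.$$
By \eqref{gain}, $e(K^j)\geq e(K)+c$ for some $j$, and $c$ depends only on $D,V,\Lambda$.
\end{proof}

We now fix the Hamiltonians used in the rest of the paper. Let $\mathcal O$ be a countable dense subset of the orthogonal group $O(n)$. Consider the triples $(D,V,R)$ in which $R\in\mathcal O$ and $D,V$ are discs with rational centres and radii. Arrange them in a sequence $(D_i,V_i,R_i)_{i\geq1}$ in which every triple occurs infinitely often. Let $K_i\in\mathcal X(V_i)$ be given by Theorem \ref{key} for $D_i$, $V_i$ and $\Lambda=4^i$.

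\begin{Cor}\label{nosaddle}
Let $R\in\mathcal O$, $r>0$ and $f\in C^{1,1}_{\rm loc}(\Omega)$, where $\Omega\subset\R^2$ is open. Assume that, for every $i$ with $R_i=R$, the function $f$ satisfies \eqref{touch} on $\Omega$ with $K=K_i$ and $\tau=2^{-i}r$. Then $\det\nabla^2f\geq0$ almost everywhere.
\end{Cor}

\begin{proof}
Suppose that $\nabla f$ is differentiable at $x_0$ and $\det\nabla^2f(x_0)<0$. Then $x_0$ is an isolated zero of $\nabla f-\nabla f(x_0)$, of index $-1$. So $f$ is a $(D,V)$-saddle for some rational discs $D\ni x_0$ and $V\ni\nabla f(x_0)$. Take $i$ with $(D_i,V_i,R_i)=(D,V,R)$ so large that $2^i/r\leq4^i$ and $|\nabla f|\leq4^i$ on $D$. By Lemma \ref{pinch}(b), $f$ satisfies \eqref{bound} with $K=K_i$ and $\Lambda=4^i$. This contradicts the choice of $K_i$.
\end{proof}

\section{Proof of the main result}\label{proof}

\noindent The first proposition is a $C^{1,1}$ form, for Lipschitz graphs, of the theorems of Sacksteder \cite{Sa} and Hartman-Nirenberg \cite{HN} on complete hypersurfaces of nonnegative curvature. For nonsmooth surfaces in $\R^3$ see also Pogorelov \cite[Chap.~IX]{Po}. Adding a small rotation to a gradient is a known device for the Monge-Amp\`ere equation without convexity; see \cite[Chap.~2]{Ki}.

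\begin{Prop}\label{sack}
Let $n\geq2$ and let $g\in C^1(\R^n)$ have a bounded Lipschitz gradient. Assume that the restriction $f$ of $g$ to any affine $2$-plane satisfies $\det\nabla^2f\geq0$ almost everywhere. Then $g$ is elementary.
\end{Prop}

\begin{proof}
Put $\mu(x,y)=\langle\nabla g(y)-\nabla g(x),y-x\rangle$. We first show that
\begin{equation}\label{mu}
\mu(x,y)=0\quad\Longrightarrow\quad\nabla g(x)=\nabla g(y).
\end{equation}
Let $f$ be the restriction of $g$ to a plane, identified with $\R^2$. For $\varepsilon\neq0$ let $\Psi(x)=\nabla f(x)+\varepsilon Jx$. Then $\det\nabla\Psi=\det\nabla^2f+\varepsilon^2\geq\varepsilon^2$. Since $\nabla f$ is bounded, the degree of $\Psi$ over a given point equals $1$ on all large discs centred at the origin. By Theorem \ref{jac}(b), almost every point has exactly one preimage. As $\Psi$ is open, it is injective.

If $x\neq y$ lie in this plane and $\mu(x,y)=0$, then $\nabla f(y)-\nabla f(x)=-\varepsilon J(y-x)$ for some $\varepsilon\in\R$. Injectivity forces $\varepsilon=0$. This applies to every plane through $x$ and $y$, so \eqref{mu} follows.

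For $x\in\R^n$ let $U_x=\{y\mid\nabla g(y)\neq\nabla g(x)\}$. We may assume that $g$ is not affine, so that all these sets are nonempty. For $y\in U_x$ let $\Pi_y$ be the hyperplane through $y$ orthogonal to $\nabla g(y)-\nabla g(x)$. A point $z\in\Pi_y\setminus U_x$ would satisfy $\mu(z,y)=0$ and $\nabla g(z)\neq\nabla g(y)$, contrary to \eqref{mu}. Hence $\Pi_y$ lies in the component of $U_x$ that contains $y$.

Suppose that some $U_x$ is disconnected. Hyperplanes in different components are disjoint, and therefore parallel. It follows that all the hyperplanes $\Pi_y$, $y\in U_x$, are parallel. So $\nabla g-\nabla g(x)$ is everywhere a multiple of one vector, and $g$ is a plane wave.

Suppose that every $U_x$ is connected. By \eqref{mu}, $\mu(x,\cdot)$ is either positive on $U_x$ or negative on $U_x$, and it vanishes elsewhere. The sets $\{x\mid\mu(x,\cdot)\geq0\}$ and $\{x\mid\mu(x,\cdot)\leq0\}$ are then closed and disjoint, and they cover $\R^n$. One of them equals $\R^n$, so $g$ is convex or concave.
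\end{proof}

The second proposition is the easy implication. Its convex and one-dimensional cases are variants of \cite[Theorems 5.7 and 5.4]{MP}; compare also \cite{BCJS}.

\begin{Prop}\label{easy}
Let $H\in\mathcal H$ and let $g_0\in\Lip$ be elementary and reconstructible in time $T$. Then $u=w$.
\end{Prop}

\begin{proof}
We have $w(t,\cdot)=B^{(T-t)H}F^{(T-t)H}u(t,\cdot)\leq u(t,\cdot)$, so it suffices to prove $u\leq w$.

If $g_0$ is convex, then $u(t,x)=\sup_p\{\langle p,x\rangle-g_0^*(p)-tH(p)\}$ is a supremum of affine solutions. Each of them is below $g_T$ at time $T$, hence below $w$ everywhere. If $g_0$ is concave, then so is $g_T$, and by symmetry $w$ is an infimum of affine solutions. Each of them is above $w(0,\cdot)=g_0$ at time $0$, hence above $u$ everywhere.

If $g_0(x)=\gamma(\langle a,x\rangle)+\langle b,x\rangle$, the problem reduces to the line, with the Hamiltonian $s\mapsto H(b+sa)$. So let $n=1$ and $\ell=(TH)^*$. We have $g_T(y)-g_0(x)\leq\ell(y-x)$ for all $x,y$. Let $\Gamma$ be the set of pairs $(x,y)$ for which equality holds. It is closed, and $|y-x|$ is bounded on it. Both its projections are onto $\R$, because $g_T=F^{TH}g_0$ and $g_0=B^{TH}g_T$.

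If $(x,y),(x',y')\in\Gamma$ with $x<x'$ and $y>y'$, the convexity of $\ell$ gives $(x,y'),(x',y)\in\Gamma$. Since every $y$ occurs in some pair, it follows that each section $\Gamma(x)=\{y\mid(x,y)\in\Gamma\}$ is an interval. Fix $(t,z)$. The set of $x$ for which $x+\frac tT(y-x)\leq z$ with some $y\in\Gamma(x)$ is closed and nonempty. So is the set defined by the opposite inequality. These sets cover $\R$, so they meet. Hence $z=x+tv$ for some $(x,y)\in\Gamma$ and $v=(y-x)/T$, and
$$u(t,z)\leq g_0(x)+tH^*(v)=g_T(y)-(T-t)H^*(v)\leq w(t,z).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal R$ be the set of $H\in\mathcal H$ such that, for all $\tau>0$, every $\tau H$-regular function is elementary.

\medskip\noindent\emph{Proof of} (a). The implication (i)$\Rightarrow$(ii) is trivial, and (iii)$\Rightarrow$(i) is Proposition \ref{easy}. Assume (ii). The function $g=F^{tH}g_0=B^{(T-t)H}g_T$ is $\tau H$-regular for $\tau=\min\{t,T-t\}$, by Lemma \ref{summand}. So $g$ is elementary. The operator $B^{tH}$ preserves convex functions, concave functions and plane waves. Therefore $g_0=w(0,\cdot)=B^{tH}g$ is elementary.

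\medskip\noindent\emph{Proof of} (b). Let $\pi_ip\in\R^2$ consist of the first two coordinates of $R_i^{-1}p$, and set
$$\Phi(p)=\lambda\Big(\sqrt{1+|p|^2}+\sum_{i=1}^\infty2^{-i}K_i(\pi_ip)\Big).$$
The functions $K_i$ are $1$-Lipschitz and $\|K_i-K_0\|_\omega<1$. So for a small $\lambda>0$ we have $\Phi\in\mathcal H_1\cap C^1(\R^n)$, and $\nabla\Phi$ has the modulus $\omega$.

Let $g$ be $\tau(H_0+\delta\Phi)$-regular and put $r=\tau\delta\lambda$. By Lemma \ref{summand}, $g$ is regular for $r\sqrt{1+|p|^2}$. By Lemma \ref{pinch}(a), $\nabla g$ is Lipschitz. Likewise $g$ is regular for each $2^{-i}rK_i\circ\pi_i$. The transform of this Hamiltonian equals $(2^{-i}rK_i)^*$ on the plane $R_i(\R^2\times\{0\})$ and $+\infty$ off it. So its forward and backward operators act separately on the parallel planes.

Consequently, for $R\in\mathcal O$ and $x\in\R^n$, the function $f(y)=g(x+R(y,0))$ of $y\in\R^2$ is $2^{-i}rK_i$-regular whenever $R_i=R$. Lemma \ref{pinch}(a) and Corollary \ref{nosaddle} give $\det\nabla^2f\geq0$ almost everywhere. By the density of $\mathcal O$ and Theorem \ref{jac}(a), the same holds on every plane. By Proposition \ref{sack}, $g$ is elementary. Thus $H_0+\delta\Phi\in\mathcal R$.

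\medskip\noindent\emph{Density and category.} By (b), $\mathcal R$ is dense in $\mathcal H$. If $H_0\in\mathcal H_M$ and $0<\delta<1$, then $(1-\delta)H_0+\delta M\Phi\in\mathcal R\cap\mathcal H_M$. This gives density in $\mathcal H_M$.

Let $\mathcal L_k$ be the set of $k$-Lipschitz functions vanishing at the origin, with a metric of locally uniform convergence. It is compact, and its elementary members form a closed subset $\mathcal E_k$. Let $\mathcal N_{k,l}$ be the set of $H\in\mathcal H$ for which some $l^{-1}H$-regular $g\in\mathcal L_k$ has distance at least $1/l$ from $\mathcal E_k$. By compactness, \eqref{fix} and Theorem \ref{HL}(b), this set is closed. By Lemma \ref{summand}, $\mathcal H\setminus\mathcal R$ is the union of the sets $\mathcal N_{k,l}$ over positive integers $k,l$. So $\mathcal R$ is a $G_\delta$ set.
\end{proof}

\section{Which sets evolve reversibly in the Mayer problem?}\label{s-mayer}

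\noindent In this section $n\geq3$. We first give the analogue of Proposition \ref{sack} for closed hypersurfaces, and then turn the Hamiltonians $K_i$ into control sets.

\subsection{Closed hypersurfaces without saddles}
For smooth hypersurfaces the following statement goes back to Chern-Lashof \cite{CL} and Sacksteder \cite{Sa}. The proof uses height functions, following do Carmo-Lima \cite{dCL} and Kuiper \cite{Ku}.

\begin{Prop}\label{closed}
Let $\Sigma\subset\R^n$ be a compact connected embedded $C^{1,1}$ hypersurface without boundary. If its second fundamental form is semidefinite almost everywhere, with a sign that may depend on the point, then $\Sigma=\partial\conv\Sigma$.
\end{Prop}

\begin{proof}
We may assume that the origin is an interior point of $\conv\Sigma$ and that $\Sigma$ lies in the unit ball. For $\nu\in S^{n-1}$ put
$$h(\nu)=\max_{x\in\Sigma}\langle\nu,x\rangle,\qquad C(\nu,\varepsilon)=\{x\in\Sigma\mid\langle\nu,x\rangle\geq h(\nu)-\varepsilon\},$$
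and let $h_0=\min h>0$. Note that $C(\nu,\varepsilon)\subset C(\nu',\varepsilon+2|\nu-\nu'|)$.

The Gauss map is Lipschitz. By the area formula, for almost every $\nu$ the second fundamental form exists and is definite at all points with normal $\pm\nu$. We call such $\nu$ good. For a good $\nu$ the function $\langle\nu,\cdot\rangle$ has finitely many critical points on $\Sigma$, and all of them are strict local extrema. Its tangential gradient is Lipschitz and generates a flow. Every nonconstant orbit converges to a local maximum. The basins of the local maxima are open and disjoint. They cover $\Sigma$ with finitely many points removed, which is connected because $\dim\Sigma\geq2$. So there is one local maximum and, by symmetry, one local minimum. For $0\leq\varepsilon<h_0$ the flow therefore contracts $C(\nu,\varepsilon)$ within itself to a point.

Let $0<4n\delta<h_0$. Triangulate $S^{n-1}$ so finely that for every simplex $s$ there is a good $\nu_s$ within distance $\delta$ of all points of $s$. By induction on skeleta we construct a continuous map $\psi:S^{n-1}\to\Sigma$ that sends each $k$-dimensional simplex $s$ into $C(\nu_s,4k\delta)$. The inductive step is possible because the boundary of $s$ is already mapped into this contractible set. Thus
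$$\langle\nu,\psi(\nu)\rangle\geq h(\nu)-4n\delta>0\quad\text{for all }\nu\in S^{n-1}.$$
So $\psi/|\psi|$ is homotopic to the identity, and hence is onto. Given $z\in\partial\conv\Sigma$, we find $\nu$ and $\alpha\in(0,1]$ with $\psi(\nu)=\alpha z$. Then $\alpha h(\nu)\geq h(\nu)-4n\delta$, so $\alpha\geq1-4n\delta/h_0$. Letting $\delta\to0$ we get $z\in\Sigma$. Hence $\partial\conv\Sigma\subset\Sigma$. By invariance of domain this subset is open and closed in $\Sigma$, so equality holds.
\end{proof}

\subsection{Generic control sets}
Definition \ref{regset} immediately gives the analogue of Lemma \ref{summand}:
\begin{equation}\label{sumset}
\text{every $(G+G')$-regular set is $G$-regular.}
\end{equation}
If $G$ is a convex body, then a $G$-regular set $E$ is the closure of its interior. So the interiors of the outer translates in Definition \ref{regset} are disjoint from $E$.

\begin{proof}[Proof of Theorem \ref{mayer}]
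\emph{Step 1. A dense set of bodies with property} (a). Let $L_i=K_i^*$. Since $|K_i-K_0|\leq1$, the function $L_i$ takes values in $[-2,1]$ on the closed unit disc and is infinite outside it. Define
$$G_i=\{(v_1,v_2,0,\dots,0,s)\in\R^n\mid L_i(v)\leq s\leq2\},\qquad G_*=\mathbb B+\sum_{i=1}^\infty2^{-i}R_i(G_i-G_i),$$
where $\mathbb B$ is the closed unit ball. Then $G_*$ is a symmetric convex body. Let $G=G_0+\delta G_*$, with any convex body $G_0$ and any $\delta>0$, and let $E$ be $rG$-regular. By \eqref{sumset}, $E$ satisfies the uniform interior and exterior ball conditions. So $\partial E$ is a $C^{1,1}$ hypersurface.

Fix $R\in\mathcal O$ and use the coordinates of the frame $R$. Consider a piece of $\partial E$ near which $E=\{x_n\geq g(x_1,\dots,x_{n-1})\}$. Let $f$ be obtained from $g$ by freezing all variables except $x_1,x_2$. Take $i$ with $R_i=R$ and put $\tau=2^{-i}r\delta$. By \eqref{sumset}, for a point $x$ of this piece there are $\xi,\xi'\in G_i$ such that
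$$x+\tau(G_i-\xi)\subset E,\qquad\big(x-\tau(G_i-\xi')\big)\cap\operatorname{int}E=\emptyset.$$
Both $\xi$ and $\xi'$ must maximize over $G_i$ the scalar product with the outer normal $(\nabla g,-1)$. Hence $\xi=\xi'=(v,0,\dots,0,L_i(v))$ with $v=\nabla K_i(\nabla f)$. Applied to the points of $G_i$ on the graph of $L_i$, the two conditions now give \eqref{touch} for $f$ and $K_i$. By Corollary \ref{nosaddle}, $\det\nabla^2f\geq0$ almost everywhere.

Let $e_1,\dots,e_n$ be the standard basis and $\nu$ the outer normal of $E$. By Fubini's theorem, the following holds at almost every point of $\partial E$. For every $R\in\mathcal O$ with $\langle Re_n,\nu\rangle<0$, the second fundamental form has nonnegative determinant on the plane $\nu^\perp\cap R\operatorname{span}\{e_1,e_2,e_n\}$. These planes are dense among the tangent $2$-planes, so the form is semidefinite. Proposition \ref{closed} applies to each component of $\partial E$, and $G$ has property (a). The bodies $G_0+\delta G_*$ are dense among all convex bodies. Taking $G_0$ symmetric, we get a dense subset of the symmetric ones.

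\medskip\noindent\emph{Step 2. Category.} For a positive integer $k$ let $\mathcal N_k$ be the set of convex bodies $G$ for which there exist a $k^{-1}G$-regular set $E\subset k\mathbb B$, a compact connected set $\Gamma\subset\partial E$ and a point $x\in\Gamma$ with $x+k^{-1}\mathbb B\subset\conv\Gamma$.

We check that $\mathcal N_k$ is closed. Let $G^j\to G$, with corresponding $E^j,\Gamma^j,x^j$. Along a subsequence these converge to $E,\Gamma,x$, the sets in the Hausdorff metric. If $y^j\in\partial E^j$ and $y^j\to y$, then along a further subsequence the inner and outer translates at $y^j$ converge. Both limits contain $y$. The first lies in $E$, and the interior of the second is disjoint from $E$. In particular $y\in\partial E$. Conversely, every point of $\partial E$ is a limit of points of $\partial E^j$. So $E$ is $k^{-1}G$-regular and $\Gamma\subset\partial E$. The set $\Gamma$ is connected and $x+k^{-1}\mathbb B\subset\conv\Gamma$. Hence $G\in\mathcal N_k$.

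By Step 1, each $\mathcal N_k$ is nowhere dense in both spaces of bodies. The bodies with $C^1$ boundary form a $G_\delta$ set \cite{Kl}, and this set contains all $G_0+\delta G_*$. So it suffices to prove (a) for a body $G\notin\bigcup_k\mathcal N_k$ with $C^1$ boundary.

Let $E$ be $rG$-regular. At $x\in\partial E$ all inner and outer translates have the same tangent hyperplane. This defines an outer unit normal $\nu(x)$, which is continuous by compactness. Since $\partial G$ is compact and $C^1$, there is $\varepsilon>0$ with the following property: if $0<|h|<\varepsilon$ and $\langle h,\nu(x)\rangle\geq|h|/2$, then $x+h\notin E$ and $x-h\in\operatorname{int}E$. Hence $\partial E$ is locally a Lipschitz graph, and each component $\Sigma$ is a compact topological hypersurface without boundary. Since $G\notin\mathcal N_k$ for all $k$, no point of $\Sigma$ is interior to $\conv\Sigma$. By invariance of domain, $\Sigma=\partial\conv\Sigma$.

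\medskip\noindent\emph{Step 3. Property} (a) \emph{implies} (b). By \cite[Theorem 2.2]{MP}, a continuous bilateral solution is the value function of both the Mayer problem and the inverse Mayer problem:
$$u(t,x)=\min_{v\in G}u(0,x-tv)=\max_{v\in G}u(T,x+(T-t)v).$$
So $E=\{u(t,\cdot)\leq c\}$ is a union of translates of $tG$, and its complement is a union of translates of $-(T-t)G$. At a point of $\partial E$, a limit of the latter translates is disjoint from $\operatorname{int}E$. By \eqref{sumset}, $E$ is $rG$-regular for $r=\min\{t,T-t\}$, and (a) applies.
\end{proof}

\end{document}
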